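# How Much Convexity Can a Differentiable Complementarity Function Keep?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Chen and Martinez-Legaz proved that a differentiable complementarity function of a solid cone with solid dual is never cone-convex. We ask for the least number $\nu(K)$ of linear forms that must be held fixed before some differentiable, possibly vector-valued, complementarity function of a cone $K$ becomes convex in the remaining variables. For every proper semialgebraic cone in $\mathbb R^n$ we prove
$$\min_F\,(\dim F+\dim F^\diamond)\le \nu(K)\le n,$$
where $F$ runs over the exposed faces and $F^\diamond$ is the conjugate face. The lower bound holds even under pseudoconvexity. Among proper cones in $\mathbb R^n$, $n\ge2$, the polyhedral ones have $\nu=n$ and the smooth or strictly convex ones have $\nu=2$. These values add up over products. For the semidefinite cone of order $r$, the value lies between $\lfloor (r+1)^2/4\rfloor$ and $r(r+1)/2$. Every pointed solid cone in a Banach space of dimension at least two has $\nu\ge2$, and both $2$ and $\infty$ occur in infinite dimensions.

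**Keywords:** Complementarity functions, partial convexity, second-order cone, symmetric cone, conjugate face.

## 1 Introduction

Complementarity conditions express optimality in conic programming. Let $X$ be a real Banach space, let $K\subset X$ be a closed convex cone, and let
$$K^+=\{y\in X^*:\langle x,y\rangle\ge0\ \text{ for all }x\in K\}$$
be its dual. The generalized complementarity problem asks where the graph of a given map from $X$ to $X^*$ meets the set
$$C=\{(x,y)\in K\times K^+:\langle x,y\rangle=0\}.$$
The nonlinear (NCP), second-order cone (SOCCP) and semidefinite complementarity problems correspond to the three most familiar choices of $K$.

A *complementarity function* (C-function) of $K$ is a map $\Phi$ from $X\times X^*$ to a Banach space $Y$ with $\Phi^{-1}(0)=C$. It turns the problem into an equation; see [1, 6] for surveys. One would like this equation to be both smooth and convex. Miri and Effati [11] showed that this is impossible for $K=\mathbb R_+$. Huang, Chen and Martinez-Legaz extended their result as follows, with $Y$ ordered by a pointed closed convex cone $L$.

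**Theorem 1.1.** ([8, Theorem 2.1]) *Let $X\neq\{0\}$. If $K$ and $K^+$ are solid, then $K$ has no $L$-pseudoconvex C-function. In particular, it has no differentiable $L$-convex one.*

This theorem concerns convexity in all variables at once. In global optimization, one often needs convexity only after a few variables have been fixed, as in generalized Benders decomposition [7] and in low-rank nonconvex programming [10]. Some convexity of this kind is always available in $\mathbb R^n$. If $d_K$ denotes the distance to $K$, then
$$\Psi(x,y)=\langle x,y\rangle^2+d_K(x)^2+d_{K^+}(y)^2 \tag{1}$$
is a $C^1$ C-function that is convex in $x$ for fixed $y$. So fixing $n$ of the $2n$ variables suffices, while Theorem 1.1 says that at least one must be fixed. How many are really needed?

To our knowledge, this question has not been considered before. The answer depends strongly on the cone. For proper polyhedral cones nothing does better than (1), whereas for a second-order cone of any dimension it is enough to fix two variables. Our general lower bound comes from topology. Partial convexity and differentiability together force a partition of $C$ into convex sets, and such a partition cannot collapse the dimension of $C$.

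We end this section with the definitions. Write $a\le_L b$ if $b-a\in L$, and $a<_Lb$ if $b-a\in L\setminus\{0\}$. Differentiability is meant in the Fréchet sense.

(a) A map $f$ is *$L$-convex* if $f((1-t)v+tw)\le_L(1-t)f(v)+tf(w)$ for all $v,w$ and $t\in(0,1)$.

(b) As in [8], a differentiable map $f$ is *$L$-pseudoconvex* if, for all $v,w$,
$$Df(w)(v-w)\ge_L0\ \Rightarrow\ f(v)\ge_Lf(w),\qquad f(v)<_Lf(w)\ \Rightarrow\ Df(w)(v-w)<_L0. \tag{2}$$
Differentiable $L$-convex maps have this property by [8, Lemma 2.2].

(c) Let $W$ be a closed subspace of $X\times X^*$. We call $\Phi$ *$L$-convex along $W$* if, for every $z\in X\times X^*$, the map $w\mapsto\Phi(z+w)$ is $L$-convex on $W$. Pseudoconvexity along $W$ is defined in the same way.

(d) The number $\nu(K)$ is the least codimension of a closed subspace along which some differentiable C-function of $K$ is $L$-convex. Here $Y$ and $L$ may be chosen freely, and $\nu(K)=\infty$ if no finite codimension is possible. The number $\nu_0(K)$ is defined likewise with pseudoconvexity.

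Thus $\nu_0(K)\le\nu(K)$, and Theorem 1.1 says that $\nu_0(K)\ge1$. We prove all lower bounds for $\nu_0$ and all upper bounds for $\nu$.

## 2 The main results

For $z=(x,y)$ and $z'=(x',y')$ in $C$, put $b(z,z')=\langle x,y'\rangle+\langle x',y\rangle$. At the point $(1-t)z+tz'$, the pairing of the two components equals $t(1-t)b(z,z')$. Hence the following are equivalent: $b(z,z')=0$; the midpoint of $z$ and $z'$ lies in $C$; the whole segment between them lies in $C$. Given $W$, define a relation on $C$ by
$$z\sim z'\iff z-z'\in W\ \text{ and }\ b(z,z')=0. \tag{3}$$

The first lemma adapts the argument of [8, Lemmas 2.3, 2.4 and Theorem 2.1] to a translate of $W$.

**Lemma 2.1.** *If a differentiable C-function $\Phi$ is $L$-pseudoconvex along $W$, then (3) is an equivalence relation with closed graph and convex classes.*

**Proof.** The relation is clearly reflexive, symmetric and closed. Suppose $z_1\sim z$ and $z\sim z_2$, and let $m=(z_1+z_2)/2$. All four points lie in $z+W$. Since $\Phi$ vanishes on the segment from $z$ to $z_i$, we have $D\Phi(z)(z_i-z)=0$ for $i=1,2$. Thus $D\Phi(z)(m-z)=0$, and the first implication in (2) gives $\Phi(m)\ge_L0$.

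If $\Phi(m)\ne0$, the second implication gives $D\Phi(m)(z_i-m)<_L0$ for $i=1,2$. These two vectors are opposite, which is impossible because $L$ is pointed. Hence $m\in C$ and $z_1\sim z_2$.

Finally, if $z_1\sim z_2$, then every point of the segment joining them lies in $C$ and is related to $z_1$. So the classes are convex. □

The next lemma is a form of the classical principle that cell-like decompositions do not lower the dimension of a manifold; see [2]. We prove it directly, using three facts from dimension theory [9].

- A subset of $\mathbb R^n$ with empty interior has dimension at most $n-1$.
- A separable metric space that is a countable union of closed sets of dimension at most $n-1$ has dimension at most $n-1$.
- A compact metric space of dimension at most $n-1$ has finite open covers of arbitrarily small mesh in which each point belongs to at most $n$ members.

**Lemma 2.2.** *Let $\sim$ be an equivalence relation on $\mathbb R^n$ with closed graph and convex classes, at least one of which is bounded. If a $\sigma$-compact set $S$ meets every class exactly once, then $S$ has nonempty interior.*

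**Proof.** Suppose that $S$ has empty interior. Let $p$ be a point with bounded class, and let $B$ be a closed ball centred at $p$ whose interior contains that class. Let $q:B\to Q=B/\!\sim$ be the quotient map. Since the relation is closed, $Q$ is compact and metrizable, and $q$ is a closed map.

Write $S=\bigcup_jS_j$ with $S_j$ compact. The set $S_j'$ of points of $S_j$ whose class meets $B$ is compact. The natural map $S'_j\to Q$ is injective. It is also continuous, because the preimage of a closed set $A\subset Q$ is a projection of the compact set
$$\{(s,u)\in S_j\times q^{-1}(A):s\sim u\}.$$
Thus $Q$ is a countable union of homeomorphic copies of the compact sets $S_j'$, and so $\dim Q\le n-1$.

The compact set $T=q^{-1}(q(\partial B))$ does not contain $p$. Let $2\varepsilon$ be its distance from $p$. For $c\in q(\partial B)$, let $N_c$ be the open $\varepsilon$-neighbourhood of $q^{-1}(c)$ in $\mathbb R^n$. It is convex, and it is disjoint from the open ball $B_0$ of radius $\varepsilon$ about $p$. The set $U_c=Q\setminus q(B\setminus N_c)$ is open, contains $c$, and satisfies $q^{-1}(U_c)\subset N_c$.

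The sets $U_c$, together with $Q\setminus q(\partial B)$, form an open cover of $Q$. Let $\delta$ be a Lebesgue number of this cover. Cover $Q$ by finitely many nonempty open sets $V_i$ of diameter less than $\delta/2$, with each point in at most $n$ of them. Choose a subordinate partition of unity $(\rho_i)$ and points $u_i\in q^{-1}(V_i)$, and set
$$f(u)=\sum_i\rho_i(q(u))\,u_i,\qquad u\in B.$$
The image of $f$ lies in finitely many convex hulls of at most $n$ points, so it has empty interior.

Now let $u\in\partial B$. The union of the sets $V_i$ containing $q(u)$ has diameter less than $\delta$ and meets $q(\partial B)$. It therefore lies in some $U_c$. Hence both $u$ and $f(u)$ lie in the convex set $N_c$. This shows that, on $\partial B$, the linear homotopy from the identity to $f$ avoids $B_0$. By homotopy invariance of the Brouwer degree, $f(B)\supset B_0$, a contradiction. □

A closed convex cone $K\subset\mathbb R^n$ is *proper* if it is pointed and solid; then so is $K^+$. Its *exposed faces* are the sets $y^\diamond=K\cap y^\perp$ with $y\in K^+$, including $\{0\}$ and $K$. The conjugate of an exposed face $F$ is $F^\diamond=K^+\cap F^\perp$. For $x\in K$ we write $x^\diamond=K^+\cap x^\perp$. Define
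$$\mu(K)=\min\{\dim F+\dim F^\diamond:\ F\text{ is an exposed face of }K\}.$$
By Moreau's theorem [12], the linear map $\pi(x,y)=x-y$ restricts to a homeomorphism of $C$ onto $\mathbb R^n$. Its inverse is $u\mapsto(P_K(u),P_{K^+}(-u))$, where $P$ denotes metric projection.

The next lemma is the semialgebraic form of the known genericity of strict complementarity [4, 13]. We use the Tarski–Seidenberg theorem and the fibre dimension formula [3, Chapter 4]. The latter says that, for a projection of a semialgebraic set, the points whose fibre has dimension $d$ form a semialgebraic set $A_d$, and the part lying above $A_d$ has dimension $\dim A_d+d$.

**Lemma 2.3.** *If $K\subset\mathbb R^n$ is proper and semialgebraic, then*
$$D=\{(x,y)\in C:\ y\notin\operatorname{ri}x^\diamond\ \text{ or }\ x\notin\operatorname{ri}y^\diamond\}$$
*is semialgebraic of dimension at most $n-1$.*

**Proof.** Membership in the relative interior of a convex set is a first-order condition, so $D$ is semialgebraic. Since $\pi:C\to\mathbb R^n$ is a semialgebraic bijection, $\dim C=n$.

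The fibre of $C$ over $x\in K$ is $x^\diamond$. Hence $A_d=\{x\in K:\dim x^\diamond=d\}$ satisfies $\dim A_d+d\le n$. For $x\in A_d$, the relative boundary of $x^\diamond$ is empty or has dimension at most $d-1$. Therefore the pairs with $y\notin\operatorname{ri}x^\diamond$ form a set of dimension at most $n-1$. The other condition is symmetric. □

**Theorem 2.1.** *Every proper semialgebraic cone $K\subset\mathbb R^n$ satisfies*
$$\mu(K)\le\nu_0(K)\le\nu(K)\le n.$$
*In particular, $\nu_0(K)=\nu(K)=n$ if $K$ is proper and polyhedral.*

**Proof.** The upper bound is given by (1). For polyhedral cones, $\dim F+\dim F^\diamond=n$ for every face, so the last assertion follows from the first.

Suppose that a differentiable C-function is $L$-pseudoconvex along a subspace $W$ with $\operatorname{codim}W<\mu(K)$. Transfer the relation (3) to $\mathbb R^n$ by $\pi$. By Lemma 2.1 and the linearity of $\pi$, we obtain an equivalence relation with closed graph and convex classes. It is invariant under multiplication by positive scalars. We show that it contradicts Lemma 2.2.

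*Step 1: some class is bounded.* The class of the origin in $C$ is the closed convex cone $C\cap W$. Its image $\Gamma=\pi(C\cap W)$ is pointed. Indeed, let $w,w'\in C\cap W$ satisfy $\pi(w)=-\pi(w')$. Then $w+w'\in C$ and $\pi(w+w')=0$, so $w+w'=0$. Since $K\times K^+$ is pointed, $w=0$.

If the class of $u\in\mathbb R^n$ has a recession direction $d$, then $u/t\sim u/t+d$ for all $t>0$. Letting $t\to\infty$ shows that $d\in\Gamma$.

Suppose that every class is unbounded. Then $\Gamma\ne\{0\}$, so $\Gamma$ has a compact convex base $\Delta$. The set-valued map
$$\Delta\ni u\longmapsto\{d\in\Delta:\ -u\sim-u+td\ \text{ for all }t\ge0\}$$
has nonempty convex values and closed graph. By Kakutani's theorem, it has a fixed point $u$. Taking $t=1$ gives $-u\in\Gamma$, contrary to pointedness.

*Step 2: choosing one point from each class.* Let $\tau$ be a linear form that is positive on $(K\times K^+)\setminus\{0\}$. Its sublevel sets in $K\times K^+$ are compact. In each class in $C$, minimize $\tau$ and then the $2n$ coordinates one after another. This selects exactly one point, and that point is an extreme point of the class. Let $S$ be the set of selected points. The relation (3) is semialgebraic, so $S$ is semialgebraic, and hence $\sigma$-compact.

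*Step 3: $S\subset D$.* Let $z=(x,y)\in C\setminus D$ and put $F=y^\diamond$. Since $x\in\operatorname{ri}F$, we have $F^\diamond=x^\diamond$. Thus $z$ lies in the relative interior of the convex set $F\times F^\diamond\subset C$. This set has dimension at least $\mu(K)>\operatorname{codim}W$, so its span contains a nonzero $w\in W$. For small $t>0$, both points $z\pm tw$ lie in $F\times F^\diamond$ and are related to $z$. So $z$ is not extreme in its class, and $z\notin S$.

By Lemma 2.3, $\pi(S)$ has empty interior. It is $\sigma$-compact and meets each class exactly once. Together with Step 1, this contradicts Lemma 2.2. □

To reach cones that are not semialgebraic, we restrict to subspaces. Let $P\subset\mathbb R^m$ be a proper cone. We say that $K$ *contains a copy of* $P$ if there are linear maps $A:\mathbb R^m\to X$ and $B:\mathbb R^m\to X^*$ such that
$$A(P)\subset K,\qquad B(P^+)\subset K^+,\qquad\langle Au,Bv\rangle=\langle u,v\rangle\quad\text{for all }u,v.$$

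**Lemma 2.4.** (a) *If $K$ contains a copy of $P$, then $\nu_0(K)\ge\nu_0(P)$.*

(b) *If $K$ is pointed and solid and $\dim X\ge2$, then $K$ contains a copy of $\mathbb R^2_+$.*

**Proof.** (a) If $Au\in K$, then $\langle u,v\rangle\ge0$ for every $v\in P^+$, so $u\in P$. Likewise, $Bv\in K^+$ implies $v\in P^+$. Hence, for any C-function $\Phi$ of $K$, the map $(u,v)\mapsto\Phi(Au,Bv)$ is a C-function of $P$. If $\Phi$ is differentiable and $L$-pseudoconvex along $W$, this map is differentiable and $L$-pseudoconvex along the preimage of $W$. That preimage has codimension at most $\operatorname{codim}W$.

(b) Take a two-dimensional subspace through a point $e\in\operatorname{int}K$. Its intersection with $K$ is generated by two boundary points $x_1,x_2$ of $K$, which we scale so that $e=x_1+x_2$. By the Hahn–Banach theorem, there are nonzero $y_1,y_2\in K^+$ with $\langle x_2,y_1\rangle=\langle x_1,y_2\rangle=0$. Both are positive at $e$, so we may assume $\langle x_i,y_j\rangle=\delta_{ij}$. Put $Au=u_1x_1+u_2x_2$ and $Bv=v_1y_1+v_2y_2$. □

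A proper cone $K$ is *smooth* if $x^\diamond$ is a ray for every nonzero $x\in\partial K$. It is *strictly convex* if $K^+$ is smooth. The $p$-order cones with $1<p<\infty$ have both properties.

**Lemma 2.5.** *Let $K\subset\mathbb R^n$, $n\ge2$, be a proper cone that is smooth or strictly convex. Then $K$ has a $C^1$ C-function that is $\mathbb R^2_+$-convex along a subspace of codimension two.*

**Proof.** Exchanging $x$ and $y$ if necessary, assume that $K$ is smooth. Choose $e\in\operatorname{int}K$ and $e^*\in\operatorname{int}K^+$ with $\langle e,e^*\rangle=1$. Use dual coordinates $x=(s,u)$ and $y=(t,v)$ in $\mathbb R\times\mathbb R^{n-1}$ such that
$$s=\langle x,e^*\rangle,\qquad t=\langle e,y\rangle,\qquad\langle x,y\rangle=st+\langle u,v\rangle.$$
Then $K=\{(s,u):\gamma(u)\le s\}$, where $\gamma$ is the gauge of a convex body with the origin in its interior.

We have $((1,u),(1,v))\in C$ if and only if $\gamma(u)=1$ and $-v\in\partial\gamma(u)$. Smoothness of $K$ therefore makes $\gamma$ continuously differentiable away from the origin. The pairs $(u,v)$ just described form the compact set
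$$M=\{(u,-\nabla\gamma(u)):\gamma(u)=1\}.$$

Let $G=\operatorname{conv}M$. We claim that
$$M=\{(u,v)\in G:\gamma(u)=1\}. \tag{4}$$
Suppose that $\gamma(u)=1$ and that $(u,v)$ is a convex combination of points $(u_i,v_i)\in M$ with positive weights. Put $g=\nabla\gamma(u)$. Then $\langle g,u\rangle=1$ and $\langle g,u_i\rangle\le1$, so $\langle g,u_i\rangle=1$ for every $i$. Hence $g\in\partial\gamma(u_i)$, that is, $v_i=-g$. It follows that $v=-g$, which proves (4).

The functions $h_1(u,v)=\gamma(u)^2-1$ and $h_2(u,v)=d_G(u,v)^2$ are convex and $C^1$, and their gradients grow at most linearly. Define
$$\varphi_i(x,y)=\begin{cases}(st)^4\,h_i(u/s,\,v/t)&\text{if }s>0\text{ and }t>0,\\0&\text{otherwise.}\end{cases}$$
On bounded subsets of $\{s>0,\ t>0\}$, we have $\varphi_i=O(s^2t^2)$ and $\nabla\varphi_i=O(st)$. So $\varphi_i$ is $C^1$ everywhere. The map
$$\Phi(x,y)=\big(\varphi_1(x,y),\ \varphi_2(x,y)+d_K(x)^2+d_{K^+}(y)^2\big)$$
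is therefore $C^1$, and both components are convex in $(u,v)$ for fixed $(s,t)$.

By (4), $\Phi(x,y)=0$ exactly when $(x,y)\in K\times K^+$ and either $st=0$ or $(u/s,v/t)\in M$. On $K\times K^+$, the condition $st=0$ means that $x=0$ or $y=0$. Thus $\Phi^{-1}(0)=C$. □

**Theorem 2.2.** *Let $K=P\times K_1\times\dots\times K_m$. Suppose that $P\subset\mathbb R^p$ is a proper polyhedral cone (absent if $p=0$), and that each $K_i$ is a smooth or strictly convex proper cone of finite dimension at least two. Then*
$$\nu_0(K)=\nu(K)=p+2m.$$

**Proof.** By Lemma 2.4(b), applied to each $K_i$, the cone $K$ contains a copy of the polyhedral cone $P\times\mathbb R^{2m}_+$. Lemma 2.4(a) and Theorem 2.1 give $\nu_0(K)\ge p+2m$.

Conversely, stack the function (1) for $P$ and the functions of Lemma 2.5 for the $K_i$. The result is a $C^1$ C-function of $K$ whose components are all convex along a common subspace of codimension $p+2m$. □

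**Corollary 2.1.** *Let $K$ be a symmetric cone whose irreducible factors have ranks $r_i$ and Peirce constants $d_i$. Then*
$$\nu(K)\ge\nu_0(K)\ge\sum_i\Big(r_i+d_i\Big\lfloor\frac{(r_i-1)^2}{4}\Big\rfloor\Big).$$
*Hence $\nu(K)$ is at least the rank of $K$, with equality if and only if $K$ is a product of half-lines and second-order cones. For real positive semidefinite matrices of order $r$,*
$$\Big\lfloor\frac{(r+1)^2}{4}\Big\rfloor\le\nu(\mathcal S^r_+)\le\frac{r(r+1)}2.$$

**Proof.** A cone of squares is semialgebraic, and $\mu$ is additive over products. We use the following facts from [5]. A simple Euclidean Jordan algebra of rank $r$ and Peirce constant $d$ has dimension $n=r+d\binom r2$. A face and its conjugate span the Peirce $1$-space and $0$-space of an idempotent. If this idempotent has rank $j$, its Peirce $\frac12$-space has dimension $dj(r-j)$. Therefore
$$\mu=n-d\lfloor r^2/4\rfloor=r+d\lfloor(r-1)^2/4\rfloor,$$
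and Theorem 2.1 gives the bounds.

The lower bound exceeds $\sum_ir_i$ as soon as some $r_i\ge3$. Otherwise all factors are half-lines or second-order cones, and Theorem 2.2 gives equality. □

We now return to Banach spaces. Solidity of $K^+$ implies that $K$ is pointed, so part (a) below strengthens Theorem 1.1 whenever $\dim X\ge2$. The cones in (b) and (c) satisfy the hypotheses of that theorem.

**Theorem 2.3.** (a) *If $K$ is pointed and solid and $\dim X\ge2$, then no differentiable C-function of $K$ is $L$-pseudoconvex along a closed hyperplane. That is, $\nu_0(K)\ge2$.*

(b) *Let $H\neq\{0\}$ be a Hilbert space and let $K=\{(s,u)\in\mathbb R\times H:\|u\|\le s\}$. For $x=(s,u)$ and $y=(t,v)$, put*
$$\Phi(x,y)=\Big(s_+^2t_+^2\big(\|u\|^2-s^2\big)+d_K(x)^2+d_K(y)^2,\ \ tu+sv\Big)\in\mathbb R\times H, \tag{5}$$
*where $s_+=\max\{s,0\}$. Then $\Phi$ is a $C^1$ C-function that is $K$-convex in $(u,v)$ for fixed $(s,t)$. Hence $\nu(K)=2$.*

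(c) *If $K=\{(s,u)\in\mathbb R\times\ell^1:\|u\|_1\le s\}$, then $\nu_0(K)=\infty$.*

**Proof.** Part (a) follows from Lemma 2.4 and Theorem 2.1.

In (b), we identify $K^+$ with $K$. The function $d_K^2$ is convex and $C^1$, so $\Phi$ is $C^1$. For fixed $(s,t)$, the first component of $\Phi$ is convex and the second is linear. Since $(1,0)\in K$, this gives $K$-convexity.

It remains to find the zeros. Suppose first that $s\le0$ or $t\le0$. The first component vanishes exactly when $x,y\in K$. In that case $x=0$ or $y=0$, so the second component vanishes too, and $(x,y)\in C$.

Now let $s,t>0$. The second component vanishes exactly when $u/s=-v/t$. If this holds and $\rho=\|u\|/s=\|v\|/t$, the first component has the sign of $\rho-1$. Thus $\Phi(x,y)=0$ exactly when $u/s=-v/t$ is a unit vector. By the equality case of the Cauchy–Schwarz inequality, this is the condition $(x,y)\in C$.

In (c), the coordinate inclusions show that $K$ contains a copy of the polyhedral cone $\{(s,u)\in\mathbb R\times\mathbb R^m:\|u\|_1\le s\}$ for every $m$. Hence $\nu_0(K)\ge m+1$ for every $m$. □

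## 3 Final Remark

For the SOCCP, it was observed in [8] that differentiable C-functions cannot be convex with respect to the second-order cone. Formula (5) shows that this failure can be confined to the two axial coordinates. Consequently, an affine SOCCP over a product $K$ of $m$ second-order cones, monotone or not, is equivalent to a square $C^1$ system that is $K$-convex once $2m$ affine functions are fixed. The second component of (5) is the vector part of the Jordan product. Its linearity for fixed $t/s$ also underlies parametric algorithms for this problem, such as [14].

We add three comments on the scope of the results.

(1) The lower bounds for orthants and semidefinite cones are due to differentiability. For the orthant, $-\min\{x,y\}$ is a componentwise convex C-function. Two positive semidefinite matrices $U,V$ satisfy $UV=0$ exactly when the nuclear norm $\|U-V\|_*$ equals $\operatorname{tr}(U+V)$. Hence
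$$\big(\|U-V\|_*-\operatorname{tr}(U+V),\ d_K(U)+d_K(V)\big)$$
is a nonsmooth C-function of $K=\mathcal S^r_+$ that is $\mathbb R^2_+$-convex in all variables.

(2) Nonnegative merit functions never improve on the function $\Psi$ of the introduction. Let $K\subset\mathbb R^n$ be proper, and let a nonnegative real C-function be convex along $W$. If $\operatorname{codim}W<n$, the Borsuk–Ulam theorem gives $z,z'\in C$ with $z-z'\in W$ and $\pi(z)=-\pi(z')\ne0$. By convexity their midpoint lies in $C$. Since $\pi$ maps it to $0$, it is the origin. This contradicts the pointedness of $K\times K^+$.

(3) The bound $\mu(K)$ is attained for the cones of Theorem 2.2, but not for all semialgebraic cones. For example,
$$K=\big\{(s,u,a)\in\mathbb R\times\mathbb R^m\times\mathbb R:\ \|u\|_\infty\le s,\ \ (\|u\|_2^2/m+a^2)^{1/2}\le s\big\}$$
contains a copy of the cone over the $m$-dimensional cube, so $\nu(K)\ge m+1$. However, the ray through $(1,0,1)$ is exposed and its conjugate is a ray, so $\mu(K)=2$. We have not determined $\nu(\mathcal S^r_+)$ exactly for $r\ge3$; Corollary 2.1 gives it within a factor of two.

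## References

[1] J.-S. Chen, *Complementarity Functions in Optimization*, monograph, National Taiwan Normal University, 2025.

[2] R. J. Daverman, *Decompositions of Manifolds*, Academic Press, Orlando, 1986.

[3] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[4] D. Drusvyatskiy and A. S. Lewis, *Generic nondegeneracy in convex optimization*, Proceedings of the American Mathematical Society, vol. 139, pp. 2519-2527, 2011.

[5] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, New York, 1994.

[6] A. Galántai, *Properties and construction of NCP functions*, Computational Optimization and Applications, vol. 52, pp. 805-824, 2012.

[7] A. M. Geoffrion, *Generalized Benders decomposition*, Journal of Optimization Theory and Applications, vol. 10, pp. 237-260, 1972.

[8] C.-H. Huang, J.-S. Chen and J. E. Martinez-Legaz, *Differentiability v.s. convexity for complementarity functions*, Optimization Letters, vol. 11, pp. 209-216, 2017.

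[9] W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, Princeton, 1941.

[10] H. Konno, P. T. Thach and H. Tuy, *Optimization on Low Rank Nonconvex Structures*, Kluwer, Dordrecht, 1997.

[11] S. M. Miri and S. Effati, *On generalized convexity of nonlinear complementarity functions*, Journal of Optimization Theory and Applications, vol. 164, pp. 723-730, 2015.

[12] J.-J. Moreau, *Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires*, Comptes Rendus de l'Académie des Sciences, vol. 255, pp. 238-240, 1962.

[13] G. Pataki and L. Tunçel, *On the generic properties of convex optimization problems in conic form*, Mathematical Programming, vol. 89, pp. 449-457, 2001.

[14] L.-H. Zhang and W. H. Yang, *An efficient algorithm for second-order cone linear complementarity problems*, Mathematics of Computation, vol. 83, pp. 1701-1726, 2014.
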